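\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{assumption}{\it Assumption}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Learning to Reason over a Noisy Channel: The Exact Sample Threshold for Locally Tree-like Expanding Knowledge Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In implicit semantic communication, the destination corrects channel errors with a reasoning mechanism learned from the source. We determine how many channel symbols this learning takes. Messages are paths of a Markov policy on a knowledge graph with $N$ entities. Each entity is sent without coding, as a point of a fixed random Gaussian constellation, over a Gaussian channel of capacity $C$. We assume that the graph is a bounded-degree expander with few short cycles and out-degrees at least two, that all relations are used comparably often, that the entropy rate $h$ is below $C$ by a constant, and that messages have length between $\log^2N$ and $\sqrt N$. Suppose the graph is known to lie in a family of $e^L$ isomorphism classes, with $L$ of order $N\log N$. We prove that $(1+\epsilon)L/(C-h)$ received symbols suffice to recover almost all transmitted entities and the occupancy measure of the policy, up to renaming, without knowledge of the policy or the constellation. If the graph is uniform over the family, then $(1-\epsilon)L/(C-h)$ symbols yield a vanishing prediction gain and a vanishing fraction of the entities. With that many symbols, no channel code permits almost complete recovery, even with feedback. For random $D$-regular directed graphs the threshold is $(D-1)N\log N/(C-\log D)$. The main step shows that, for typical constellations, a single predictor can have a constant advantage on only $e^{o(N\log N)}$ graphs. The results are asymptotic in $N$, and the receiver is not computationally efficient.
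\end{abstract}

\begin{IEEEkeywords}
Semantic communication, imitation learning, knowledge graph, hidden Markov model, sample complexity, all-or-nothing threshold.
\end{IEEEkeywords}

\section{Introduction}

Shannon noted in 1948 that redundancy left in a source helps the receiver to combat noise \cite{Shannon}. To use this redundancy, the receiver must know the source. In semantic communication this is a heavy requirement, since the source is described by a large knowledge base and by the habits of one user.

Xiao, Sun, Shi and Niyato \cite{Xiao} proposed that the destination acquire this knowledge by imitation. They model a message as a reasoning path in a knowledge graph, map entities directly to a low-dimensional constellation, and train an interpreter on noisy channel outputs. In their experiments the interpreter repairs many corrupted entities. Their analysis concerns the convergence of training. It does not say how much must be received before the interpreter becomes useful, or whether it would be cheaper to send the knowledge base with a conventional code.

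Counting suggests a benchmark. A channel use carries at most $C$ nats, and the message consumes $h$ of them. If the unknown part of the graph takes $L$ nats to describe, an ideal coded system needs about
\begin{equation}\label{eq:star}
n^*=\frac{L}{C-h}
\end{equation}
channel uses. It is far from clear that an uncoded system can approach this number. Its transmitter never describes the graph. Each symbol carries only a constant amount of information about one entity among $N$. The destination needs the graph to decode the entities, and decoded entities to learn the graph. The usual random coding argument is also unavailable, because the same $N$ random points are reused over roughly $N\log N$ channel uses.

In this paper we prove that (\ref{eq:star}) is nevertheless the exact threshold. We work with a random Gaussian constellation and with policies that use all relations comparably often on sparse, locally tree-like expanders. The precise conditions are given in Sections \ref{sec:model} and \ref{sec:problem}. Under these conditions our contributions are the following.
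\begin{itemize}
\item[(1)] {\em Weak prediction nearly determines the graph:} For typical constellations, a predictor can beat the memoryless predictor by a constant on only $e^{o(N\log N)}$ graphs. No restriction is placed on the form of the predictor.
\item[(2)] {\em Learning above the threshold:} For every admissible mechanism with graph in a given family, $(1+\epsilon)n^*$ symbols suffice to imitate the mechanism and decode almost all of those same symbols, up to renaming of entities. No clean examples, pilots or feedback are used.
\item[(3)] {\em No learning below the threshold:} For a graph drawn uniformly from the family, $(1-\epsilon)n^*$ symbols give vanishing prediction gain and vanishing accuracy. No coded system achieves almost complete recovery with that many symbols.
\item[(4)] {\em The cost of missing relations:} Suppose the destination holds a subgraph with $o(N)$ components and lacks a linear number of sufficiently random relations. Then each missing relation costs $(1+o(1))\log N/(C-h)$ symbols.
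\end{itemize}

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:model} and \ref{sec:problem} give the model and the problem. Section \ref{sec:main} presents the receiver and the theorems, Section \ref{sec:cases} applies them to two cases, and Section \ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Related Work}\label{sec:related}

\noindent{\bf Semantic Communication and Blind Decoding:} The reasoning paths, entity constellations and occupancy matching studied here come from \cite{Xiao}. We replace its trained constellation by a random one, and we consider the mode in which all entities are sent and reasoning corrects the errors. When the graph is known, it acts as a trellis code, and the role of the condition $h<C$ is classical \cite{Viterbi,Hellman}. Misra and Weissman \cite{Misra} studied decoders that know neither the code nor the channel and recover messages up to renaming. Romanov, Bendory and Ordentlich \cite{Romanov} showed that capacity marks the noise level below which a random Gaussian mixture is essentially as easy to learn as from labeled data. These two works are the closest in spirit to ours. They concern independent codewords, whereas our unknown is a graph and our threshold is in the number of samples.

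\noindent{\bf Learning Hidden Markov Models:} Our received signal is a hidden Markov model with many states and low-dimensional outputs. The closest result on such models is due to Sharan, Kakade, Liang and Valiant \cite{Sharan}. They give a polynomial-time, polynomial-sample algorithm for sparse, well-conditioned chains with few short cycles and random discrete outputs, and a lower bound for dense chains. We need no conditioning assumption and obtain the sample size with its leading constant, but we give no efficient algorithm. A learning transition was observed numerically in \cite{Rau}. Nguyen \cite{Nguyen} found how many random colors are needed to reconstruct an arbitrary graph from an infinitely long noiseless walk. To our knowledge, no exact sample threshold was previously published for these models.

\noindent{\bf All-or-Nothing Thresholds:} Such thresholds are known for sparse regression, sparse tensor estimation and planted subgraphs \cite{Reeves,NilesWeed,Mossel,Hou}. There, each observation involves known coordinates of the signal. Here the destination does not know which part of the graph produced a symbol. We follow that literature in comparing the data with pure noise, but we use a reconstruction argument in place of a second-moment computation. Reconstructing an object from a weak predictor and short advice is an idea from pseudorandomness \cite{Trevisan}. We also borrow high-probability soft covering \cite{Cuff}, Birch's entropy bounds \cite{Birch}, averaged Bayes predictors \cite{YangBarron}, and random-pivot clustering \cite{Ailon}.

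\section{System Model}\label{sec:model}

Logarithms are natural. The system has the following components.
\begin{itemize}
\item[(1)] {\bf Knowledge graph:} a directed graph $G=(V,E)$ on entities $V=\{1,\dots,N\}$, without loops or repeated arcs. Its $m$ arcs are the relations. Its isomorphism class is $[G]$.
\item[(2)] {\bf Source user:} a reasoning mechanism $\pi$, which is a Markov kernel with support $E$ and stationary law $\mu$. Its occupancy measure and entropy rate are
\[
c(u,v)=\mu(u)\pi(u,v),\qquad h=-\sum_{e\in E}c(e)\log\pi(e).
\]
The user sends $T$ independent messages, each a stationary path $X_1^J$. We assume $\log^2N\le J\le\sqrt N$. There are $n=TJ$ slots in total.
\item[(3)] {\bf Semantic encoder:} a constellation $\theta:V\to\mR^d$. Its points are independent $\mathcal N(0,\Sigma)$ vectors, drawn once and independently of the source. The dimension $d$ and the matrix $\Sigma\succ0$ are fixed.
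\item[(4)] {\bf Channel:} the destination receives $Y_t=\theta(X_t)+Z_t$, where the $Z_t$ are independent with standard Gaussian density $\varphi$.
\end{itemize}
We write $q$ for the $\mathcal N(0,I+\Sigma)$ density, $q^j$ for its $j$-fold product, and
\[
C=\tfrac12\log\det(I+\Sigma),\qquad R=C-h .
\]
For $\Sigma=\mathsf{snr}\,I$, the number $C$ is the capacity at average power $d\,\mathsf{snr}$. Given $(\pi,\theta)$, the density of one received message is denoted by $p$.

\section{Assumptions and Problem Formulation}\label{sec:problem}

\subsection{Admissible Mechanisms}
Fix $\kappa\in(0,1/2)$ and $\epsilon\in(0,1)$, and put
\[
\lambda=\lceil\log\log N\rceil^2,\qquad k=\lambda^3 .
\]
An entity is {\em tree-like} if its ball of radius $4k$ induces a tree in the undirected multigraph underlying $G$. A mechanism is {\em admissible} if it satisfies the following assumptions.

\begin{assumption}\label{as:sparse}
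Every entity has at least two outgoing arcs and at most $1/\kappa$ incident arcs. Every arc satisfies $\kappa/N\le c(e)\le1/(\kappa N)$.
\end{assumption}
\begin{assumption}\label{as:expand}
Every $A\subset V$ with $|A|\le N/2$ is joined to its complement by at least $\kappa|A|$ arcs, counting both directions.
\end{assumption}
\begin{assumption}\label{as:tree}
All but at most $N/k$ entities are tree-like.
\end{assumption}
\begin{assumption}\label{as:rate}
$h\le C-\kappa$.
\end{assumption}

Limits are taken as $N\to\infty$, uniformly over admissible mechanisms, and $N$ is assumed large. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The letter $K$ denotes a constant that depends only on the fixed parameters and may change from line to line. Assumption \ref{as:sparse} gives $1/K\le N\mu(v)\le K$ and $1/K\le\pi(e)\le1-1/K$.

\subsection{Performance Measures}
\begin{itemize}
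\item[(1)] {\bf Prediction gain:} A {\em predictor} is any density $f$ on $\mR^{dJ}$. Its gain is the cross-entropy it saves per symbol,
\[
\Gamma(f)=\frac1J\int p\log\frac{f}{q^J}=\Gamma(p)-\frac1J\KL(p\|f).
\]
\item[(2)] {\bf Accuracy:} For estimates $\hat X_s\in V$ of the entities in all $n$ slots,
\[
\acc=\max_\sigma\frac1n\#\{s:\hat X_s=\sigma(X_s)\},
\]
where $\sigma$ ranges over permutations of $V$. Renaming is unavoidable when neither the graph nor the constellation is known.
\item[(3)] {\bf Occupancy distance:} For an estimate $\hat c$, this is $\min_\sigma\sum_{u,v}|\hat c(\sigma u,\sigma v)-c(u,v)|$.
\end{itemize}

\subsection{Problem Formulation}
The prior knowledge of the destination is a family $\cF$ of at most $e^L$ isomorphism classes that contains $[G]$. Throughout,
\[
L\ge\kappa N\log N .
\]
We ask how large $n$ must be for the accuracy to approach one. For lower bounds we draw the mechanism at random. An {\em $(L,h)$-prior} is a finitely supported law on admissible mechanisms of entropy rate $h$ under which no isomorphism class of graphs has probability above $e^{-L}$.

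\section{Imitation Learning from Channel Outputs}\label{sec:main}

\subsection{Overview}
The destination predicts each message with a Bayes mixture over all candidate models. As long as the mixture has no gain, the posterior weight of the true model grows by a factor of about $e^R$ per symbol. This weight starts near $e^{-L}$ and cannot exceed one. So the mixture must acquire some gain after about $L/R$ symbols. The difficulty is that this gain may be small. We show that even a small gain resolves almost all uncertainty about the graph. This fact gives both sides of the threshold.

\subsection{From Weak Prediction to the Knowledge Graph}
Appendix \ref{app:one} defines, for each admissible $\pi$, a set of {\em good} constellations. Let $\cG_\delta(f)$ be the set of isomorphism classes of graphs that carry an admissible $\pi$ and a good $\theta$ for which $\Gamma(f)>\delta$.

\begin{theorem}\label{th:list}
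For every admissible $\pi$, the constellation is good w.h.p., and every good constellation satisfies $\Gamma(p)=R+o(1)$. For each fixed $\delta>0$ and every predictor $f$,
\[
|\cG_\delta(f)|\le\exp\Big(\frac{KN\log N}{\lambda}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:one}.
\end{IEEEproof}

The proof uses a {\em skeleton} of the graph. It keeps one random outgoing arc at most entities, and all outgoing arcs at a fraction $1/\lambda$ of them. A graph with out-degree one takes only $O(N)$ nats to describe up to isomorphism, so the skeleton is cheap to describe. It still branches enough that any forecast of the future fits only $N^{o(1)}$ entities. A predictor with constant gain therefore narrows the current entity down to a short list, and consecutive lists reveal the other arcs.

\subsection{Learning above the Threshold}
The receiver has three stages. Their details are given in Appendix \ref{app:two}.
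\begin{itemize}
\item[(1)] {\bf Screening:} Run the Bayes mixture over $\cF$ on most of the messages. Keep the graphs that lie in $\cG_{\epsilon\kappa/4}(f_i)$ for one of the predictors $f_i$ produced along the way.
\item[(2)] {\bf Refinement:} Run a new mixture over the surviving graphs on the remaining messages, and average its predictors.
\item[(3)] {\bf Interpretation:} For each slot, extract from the predictor the law of the outputs that follow the current entity. Group together the slots with similar laws.
\end{itemize}

\begin{theorem}\label{th:all}
There is a receiver that is given $\cF$, $J$ and the fixed parameters, but not $\pi$, $h$ or $\theta$, with the following property. For every admissible $\pi$ with $[G]\in\cF$ and every
\[
n\ge(1+\epsilon)\frac{L}{C-h},
\]
w.h.p. it achieves accuracy $1-o(1)$, occupancy distance $o(1)$, and prediction gain $C-h-o(1)$.
\end{theorem}
\begin{IEEEproof}
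See Appendix \ref{app:two}.
\end{IEEEproof}

The graph and the policy are not random in this theorem. The probability is over the constellation, the messages, the noise and the receiver's own randomness.

\subsection{Limits below the Threshold}

\begin{theorem}\label{th:nothing}
Let $\pi$ follow an $(L,h)$-prior. Suppose $n/N\to\infty$ and
\[
n\le(1-\epsilon)\frac{L}{C-h}.
\]
Then every receiver, even one that knows the prior and $\theta$, satisfies:
\begin{itemize}
\item[(a)] $\Pr(\Gamma(f)>\delta)\to0$ for each fixed $\delta>0$, where $f$ is its predictor;
\item[(b)] $\mE\,\acc\to0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:three}.
\end{IEEEproof}

Thus the best accuracy jumps from zero to one at $n^*$. The last theorem makes the counting benchmark rigorous: coding cannot lower this threshold.

\begin{theorem}\label{th:code}
Keep the hypotheses of Theorem \ref{th:nothing} and let $\Sigma=\mathsf{snr}\,I$. Replace the encoder by any transmitter that knows $\pi$ and all messages, has noiseless feedback, and makes $n$ channel uses at average power at most $d\,\mathsf{snr}$. Then $\limsup\mE\,\acc<1$.
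\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:four}.
\end{IEEEproof}

\section{Case Studies}\label{sec:cases}

\subsection{No Shared Knowledge Base}
There are at most $8^N$ isomorphism classes of directed graphs with all out-degrees one. Indeed, deleting one arc from each cycle leaves a rooted forest. There are at most $4^N$ unlabeled rooted forests, and the set of heads of the deleted arcs then determines the graph. Hence the number of classes with $m$ arcs and positive out-degrees is at most
\begin{equation}\label{eq:count}
8^N\binom{N^2}{m-N}.
\end{equation}

\begin{corollary}
For every admissible mechanism with a known number $m$ of arcs, $(1+\epsilon)(m-N)\log N/(C-h)$ symbols suffice for the conclusions of Theorem \ref{th:all}. Let $D\ge2$, $\log D<C$, and let $\kappa$ be small enough. Let $G$ be the union of $D$ independent uniform permutations, conditioned to have no loops or repeated arcs and to satisfy Assumptions \ref{as:expand} and \ref{as:tree}. Under the uniform policy, Theorems \ref{th:all}--\ref{th:code} hold with threshold
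\[
n^*=\frac{(D-1)N\log N}{C-\log D}.
\]
\end{corollary}
\begin{IEEEproof}
For $2N\le m\le N/\kappa$, the logarithm of (\ref{eq:count}) is $(m-N)\log N+O(N)$. For the random graph, loops and repeated arcs are absent with probability bounded below. W.h.p. the second eigenvalue of the underlying $2D$-regular multigraph is at most $2\sqrt{2D-1}+o(1)$ \cite{Friedman}, which gives Assumption \ref{as:expand}. The expected number of cycles of length at most $8k+1$ is $N^{o(1)}$, which gives Assumption \ref{as:tree} w.h.p. So each class has conditional probability at most $KN!\,(D!)^N/(N!)^D=e^{-(D-1)N\log N+O(N)}$.
\end{IEEEproof}

For example, a planar constellation at $4$ dB with $D=2$ has $n^*\approx1.78\,N\log N$.

\subsection{Decentralized Knowledge Bases}
In \cite{Xiao}, the relations between the knowledge bases of different edge servers are lost. Let $G_0$ be the spanning subgraph that the servers jointly hold.

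\begin{corollary}
Suppose the destination knows $G_0$ and the number $m_0\ge2\kappa N$ of missing arcs. Then Theorem \ref{th:all} holds with threshold $m_0\log N/(C-h)$. Suppose also that $G_0$ has $o(N)$ connected components, and that the mechanism follows a finitely supported law on admissible mechanisms of entropy rate $h$ under which each completion of $G_0$ has probability at most $N^{-(1-o(1))m_0}$. Then Theorems \ref{th:nothing} and \ref{th:code} hold with the same threshold.
\end{corollary}
\begin{IEEEproof}
There are at most $\binom{N^2}{m_0}=e^{m_0\log N+O(N)}$ completions. A completion isomorphic to a given graph is determined by an embedding of $G_0$ into that graph. Embedding one component at a time shows that there are at most $N^{o(N)}\kappa^{-N}$ embeddings.
\end{IEEEproof}

Under these conditions, a destination that holds $99\%$ of the relations has asymptotically no prediction gain until it has received enough symbols to account for the remaining $1\%$.

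\section{Conclusion}\label{sec:conclusion}

For admissible mechanisms, learning to reason from noisy uncoded symbols takes $(1+o(1))L/(C-h)$ channel uses, and no code allows almost complete recovery sooner. The result has clear limits. The receiver searches exponentially many models, and the error terms decay slowly. The assumptions exclude the hubs and short cycles of practical knowledge graphs, and the constellation is random rather than trained. We do not know whether a polynomial-time receiver can succeed with $O(N\log N)$ symbols.

\appendices

\section{Proof of Theorem \ref{th:list}}\label{app:one}

We extend a message to a two-sided stationary process when convenient. For a path $x=(x_0,\dots,x_j)$ and a kernel $S$, we write $|x|=j$ and $S(x)=\prod_iS(x_{i-1},x_i)$. Entropies $H$ and differential entropies $\hh$ are computed for fixed $\theta$. We use McDiarmid's inequality \cite{McDiarmid}: if changing the $i$th of several independent variables changes a function by at most $b_i$, then each tail at distance $z$ from its mean has probability at most $\exp(-2z^2/\sum b_i^2)$.

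\subsection{Key Lemmas}

\begin{lemma}\label{le:moment}
Let $\|\cdot\|$ be the $L^2$ norm or the $L^6$ norm. For every $\phi:E\to\mR$,
\[
\Big\|\sum_{t=1}^j\big(\phi(X_{t-1},X_t)-\mE\phi\big)\Big\|\le K\sqrt j\,\|\phi(X_0,X_1)\| .
\]
\end{lemma}

Define $\cE_j=H(X_1^j\mid X_0,Y_1^j)$ and $\beta_j=\hh(Y_j\mid X_0,Y_1^{j-1})$.

\begin{lemma}\label{le:local}
For $j\le k$ we have $\mE_\theta\cE_j\le K$. The sequence $\beta_j$ is nondecreasing, $\beta_k\le\hh(Y_t\mid Y_1^{t-1})$ for all $t$, and
\begin{equation}\label{eq:birch}
\hh(Z_1)+h-\frac{\cE_k}k\le\beta_k\le\frac{\hh(Y_1^J)}J\le\hh(Z_1)+h+\frac{\log N}J .
\end{equation}
\end{lemma}

A {\em skeleton} is a random kernel $S$ with independent rows. With probability $1/\lambda$ the row $S(v,\cdot)$ is {\em full}, meaning equal to $\pi(v,\cdot)$. Otherwise it is the point mass at a sample from $\pi(v,\cdot)$. Since $\pi(e)\le1-1/K$,
\begin{equation}\label{eq:rho}
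\mE S(e)=\pi(e),\qquad \mE S(e)^2\le\rho\,\pi(e),\qquad\rho=1-\frac1{K\lambda}.
\end{equation}
An entity $v$ is {\em spread} if it is tree-like and $\sum S(x)^2\le\log^{-2}N$, the sum being over paths of length $k$ from $v$. The same bound then holds for longer paths. For tree-like $v$ the sum has mean at most $\rho^k\le e^{-\lambda^2/K}$, so $v$ is spread with probability at least $1-1/k$.

A {\em test of order $j$} is a measurable $g:\mR^{dj}\to[-1,1]$ with $\int g(y_1^{j-1},y)q(y)\,dy=0$ for all $y_1^{j-1}$. The {\em score} of $v$ is $\mE g(Y_1^j)$ when the hidden path follows $S$ from $X_0=v$. Put $\Lambda=e^{\lambda^4}$. The pair $(S,\theta)$ is {\em selective} if, for every test of every order in $[k,2k]$, at most $\Lambda$ spread entities have score at least $1/\lambda$.

\begin{lemma}\label{le:select}
Uniformly over fixed skeletons $S$, the pair $(S,\theta)$ is selective w.h.p.
\end{lemma}

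Let $C_\theta=\sum_v\mu(v)\KL(\varphi(\cdot-\theta(v))\|q)$, whose mean is $C$. We call $\theta$ {\em good} for $\pi$ if:
\begin{itemize}
\item[(G1)] $\max_v|\theta(v)|\le\log N$, $\ \sum_v\mu(v)|\theta(v)|^4\le2\mE|\theta(1)|^4$, and $|C_\theta-C|\le1/\lambda$;
\item[(G2)] $\cE_k\le\lambda^2$;
\item[(G3)] $(S,\theta)$ is selective with probability at least $1/2$ over $S$.
\end{itemize}
Condition (G1) holds w.h.p. by Gaussian tails and Chebyshev's inequality. Conditions (G2) and (G3) hold w.h.p. by Markov's inequality and Lemmas \ref{le:local} and \ref{le:select}. Moreover,
\begin{equation}\label{eq:gainp}
\Gamma(p)=C_\theta+\hh(Z_1)-\hh(Y_1^J)/J\le C_\theta .
\end{equation}
By (\ref{eq:birch}), $\Gamma(p)=R+O(1/\lambda)$ for good $\theta$. This gives the first sentence of the theorem.

\begin{lemma}\label{le:tests}
For each $\delta>0$ there is a constant $a>0$ with the following property. Every predictor $f$ determines tests $g_1,\dots,g_J$, with $g_s$ of order $s$, such that $\sum_s\mE g_s(Y_1^s)\ge8aJ$ whenever $\theta$ is good and $\Gamma(f)>\delta$.
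\end{lemma}

To {\em round} a kernel or a constellation, we move each entry or coordinate by at most $1/\log N$ to a multiple of $1/\lceil\log N\rceil$. Rows keep their supports and remain probability vectors. On a given graph of bounded degree, (G1) leaves at most $e^{KN\log\log N}$ rounded kernel--constellation pairs.

For $y\in\mR^{dJ}$, define the list $\cL_t(y)$ as follows. It contains a spread entity if, for some $s\le J$ with $k\le s-t\le2k$, its score for the test $g_s(y_1^t,\cdot)$ is at least $a/2$ when computed with rounded $S$ and $\theta$. Coupling one step at a time shows that rounding changes a score by at most $Kk/\log N=o(1)$. Hence, for selective $(S,\theta)$,
\begin{equation}\label{eq:listsize}
|\cL_t(y)|\le(k+1)\Lambda .
\end{equation}
A message {\em exposes} the arc $(X_t,X_{t+1})$ at time $t$ if $X_t\in\cL_t(Y)$ and $X_{t+1}\in\cL_{t+1}(Y)$.

\begin{lemma}\label{le:expose}
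There are constants $K_1,K_2$ such that the following holds. If $\theta$ is good and $\Gamma(f)>\delta$, then some skeleton $S$ has these three properties: $(S,\theta)$ is selective; $S$ has at most $10N/\lambda$ full rows; and for every $B\subset E$ with $c(B)\ge K_1/\lambda$, a message exposes at least $J/(K_2\lambda)$ distinct arcs of $B$ with probability at least $1/(K_2\lambda)$.
\end{lemma}

\subsection{Proof of Lemma \ref{le:moment}}
Let $A=(I+\pi)/2$, and let $\psi$ have mean zero under $\mu$. Cheeger's inequality and Assumptions \ref{as:sparse} and \ref{as:expand} give $\mE(\psi(X_0)-\psi(X_1))^2\ge\|\psi\|_2^2/K$. By Jensen's inequality,
\[
\|A\psi\|_2^2\le\|\psi\|_2^2-\tfrac14\mE(\psi(X_0)-\psi(X_1))^2\le(1-1/K)\|\psi\|_2^2 .
\]
The operator $\psi\mapsto A^i\psi-\mu(\psi)$ therefore has geometrically decaying norm on $L^2(\mu)$. Its norm on $L^\infty$ is at most two. By the Riesz--Thorin theorem, its norm on $L^6(\mu)$ also decays geometrically.

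Put $\bar\phi(u)=\mE[\phi(u,X_1)\mid X_0=u]-\mE\phi$ and $\psi=\frac12\sum_{i\ge0}A^i\bar\phi$. Then $(I-\pi)\psi=\bar\phi$ and $\|\psi\|\le K\|\phi\|$. The variables $\Delta_t=\phi(X_{t-1},X_t)-\mE\phi+\psi(X_t)-\psi(X_{t-1})$ are martingale differences. The inequalities of Burkholder and Minkowski give $\|\sum\Delta_t\|\le K(\sum\|\Delta_t\|^2)^{1/2}$. The terms in $\psi$ telescope, which proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:local}}
In this paragraph and the next, $\theta$ is random. Put
\[
\zeta_{i:j}=\sum_{t=i}^j\Big(\log\frac{\varphi(Z_t)}{q(Y_t)}+\log\pi(X_{t-1},X_t)\Big),\qquad l=j-i+1 .
\]
A path of length $2k$ from a tree-like entity has no repeated entity. Given such a path, the terms $\log(\varphi(Z_t)/q(Y_t))$ are i.i.d. with mean $C$ and finite moments. With Lemma \ref{le:moment} this gives
\begin{equation}\label{eq:sixth}
\mE\big[|\zeta_{i:j}-lR|^6;\ X_0\text{ tree-like}\big]\le Kl^3,\qquad1\le i\le j\le2k .
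\end{equation}

Let $X_0$ be tree-like. The reciprocal of the posterior probability of the true path is
\[
\sum_{x:\,x_0=X_0,\ |x|=j}\frac{\pi(x)}{\pi(X_0^j)}\prod_{t=1}^j\frac{\varphi(Y_t-\theta(x_t))}{\varphi(Z_t)} .
\]
Average this over the points off the true path. A path that first deviates at time $i$ visits only distinct entities off the true path from then on. Such paths therefore contribute at most $e^{-\zeta_{i:j}}$ in total. By Jensen's inequality, the averaged logarithm is at most
\[
\log\Big(1+\sum_ie^{-\zeta_{i:j}}\Big)\le\log\Big(1+\sum_{l\ge1}e^{-lR/2}\Big)+\sum_i(lR/2-\zeta_{i:j})_+ .
\]
By (\ref{eq:sixth}), the $i$th term of the last sum contributes at most $Kl^3/(lR/2)^5\le K/l^2$ to the mean. Starting points that are not tree-like contribute at most $(K/k)\,j\log(1/\kappa)$. Hence $\mE_\theta\cE_j\le K$.

By the Markov property, $\beta_j=\hh(Y_t\mid X_{\le t-j},Y_{<t})$. This gives monotonicity and $\beta_k\le\hh(Y_t\mid Y_1^{t-1})$. Finally,
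\[
k\beta_k\ge\hh(Y_1^k\mid X_0)=k\hh(Z_1)+kh-\cE_k,\qquad \hh(Y_1^J)\le J\hh(Z_1)+H(X_1^J),
\]
which proves (\ref{eq:birch}). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:select}}
Suppose a test of order $j$ gives score at least $1/\lambda$ to more than $\Lambda$ spread entities. The depth-$j$ forward tree of one entity meets at most $e^{Kk}$ others. So we can choose a set $U$ of $\Lambda_0=\lceil\sqrt\Lambda\rceil$ of these entities with disjoint forward trees. For paths $x$ of length $j$ from $U$, put $\omega_x=S(x)/\Lambda_0$ and
\[
\Delta_U=\int\Big|\sum_x\omega_x\prod_{t=1}^{j-1}\varphi(y_t-\theta(x_t))\,\big(\varphi(y_j-\theta(x_j))-q(y_j)\big)\Big|\,dy_1^j .
\]
The definition of a test gives $\Delta_U\ge1/\lambda$. Note that $\Delta_U$ does not depend on the test.

Now fix $j$ and any set $U$ of $\Lambda_0$ spread entities with disjoint forward trees. Condition on the points at depths less than $j$, and assume their norms are at most $\log N$. The endpoints $x_j$ are distinct and do not occur at smaller depths. The summands are therefore independent and centered for each $y_1^j$. Bounding the mean absolute value by the standard deviation,
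\[
\mE\Delta_U\le\Lambda_0^{-1/2}\Big(\int\sup_{|\vartheta|\le\log N}\varphi(y-\vartheta)\,dy\Big)^{j-1}\int\big(\mE\varphi(y-\theta(1))^2\big)^{1/2}dy\le\Lambda_0^{-1/2}(K\log N)^{2dk}.
\]
Since $\log\log N\le\sqrt\lambda$, this is at most $\exp(-\lambda^4/4+K\lambda^{7/2})\le1/(2\lambda)$.

Changing $\theta(x_j)$ changes $\Delta_U$ by at most $2\omega_x$, and $\sum\omega_x^2\le1/(\Lambda_0\log^2N)$. McDiarmid's inequality gives
\[
\Pr(\Delta_U\ge1/\lambda)\le\exp\big(-\Lambda_0\log^2N/(8\lambda^2)\big).
\]
There are at most $(k+1)N^{\Lambda_0}$ pairs $(j,U)$, and $\max|\theta(v)|\le\log N$ w.h.p. A union bound completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:tests}}
Let $r_s=f(y_s\mid y_1^{s-1})/q(y_s)$, with undefined conditional densities set to $q$. For a constant $M>1$, define the test
\[
g_s=\frac1M\Big(\min(r_s,M)-\int\min(r_s,M)\,q(y_s)\,dy_s\Big).
\]
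The integral is at most one, so $\log r_s\le Mg_s+\log^+(r_s/M)$. Let $w=\varphi(Z_s)/q(Y_s)$. Then $\mE[r_s/w]=1$, and $\mE(\log w)^2\le K$ by (G1). Therefore
\[
\mE\log^+\frac{r_s}M\le\mE\log^+\frac w{\sqrt M}+\mE\frac{r_s}{w\sqrt M}\le\frac K{\log M}+\frac1{\sqrt M}.
\]
Choose $M$ so that the right side is at most $\delta/2$. Since $\sum_s\mE\log r_s=J\Gamma(f)$, the lemma holds with $a=\delta/(16M)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:expose}}
Here $\theta$ is fixed. Let $\cT$ be the set of $s>2k$ with $\mE g_s\ge4a$. Lemma \ref{le:tests} gives $|\cT|\ge4aJ-2k\ge aJ$. Let $I_s=\{s-2k,\dots,s-k-1\}$, and write $\mathrm{avg}$ for the average over $s\in\cT$ and $t\in I_s$. Put
\[
a_{s,t}=\mE[g_s\mid X_1^t,Y_1^t].
\]
This is a martingale in $t$ bounded by one. Its increments are orthogonal, so for every $b\ge1$,
\begin{equation}\label{eq:mart}
\sum_t\mE(a_{s,t+b}-a_{s,t})^2\le b .
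\end{equation}
Let $\hat a_{s,t}$ be the score of $X_t$ for the test $g_s(Y_1^t,\cdot)$ if $X_t$ is spread, and zero otherwise.

{\em Step 1: scores approximate $a_{s,t}$.} Let $k\le s-t\le2k$, and condition on $X_1^t,Y_1^t$ with $X_t$ tree-like. For a path $x$ of length $i\le s-t$ from $X_t$, let $\psi(x)$ be the conditional mean of $g_s$ given also $X_t^{t+i}=x$. Put $W_i=\sum_{|x|=i}S(x)\psi(x)$. Then $W_0=a_{s,t}$, and $W_{s-t}$ is the score. Also,
\[
W_{i+1}-W_i=\sum_{|x|=i}S(x)\Delta_x,\qquad\Delta_x=\sum_wS(x_i,w)\psi(xw)-\psi(x).
\]
The $\Delta_x$ are centered and depend on distinct rows of $S$, while $S(x)$ depends only on rows at smaller depths. So all the terms $S(x)\Delta_x$ are orthogonal. Moreover, $\mE_S\Delta_x^2\le\sum_w\pi(x_i,w)(\psi(xw)-\psi(x))^2$. Write $\psi_i=\psi(X_t^{t+i})$, a martingale bounded by one. By (\ref{eq:rho}), with $b=\lambda^2$,
\[
\mE_S(W_{s-t}-W_0)^2\le\sum_i\rho^i\,\mE(\psi_{i+1}-\psi_i)^2\le\mE(\psi_b-\psi_0)^2+\rho^b .
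\]
The variable $\psi_b-\psi_0$ is a conditional expectation of $a_{s,t+b}-a_{s,t}$. Also, $X_t$ fails to be spread with probability at most $K/k$. Removing the conditioning gives
\[
\mE_S\mE(\hat a_{s,t}-a_{s,t})^2\le\mE(a_{s,t+b}-a_{s,t})^2+e^{-\lambda/K}+K/k .
\]
Define $\eta_{s,t}=\max(|\hat a_{s,t}-a_{s,t+1}|,|\hat a_{s,t+1}-a_{s,t+1}|)$. By (\ref{eq:mart}) and $b/k=1/\lambda$, we have $\mE_S\,\mathrm{avg}\,\mE\eta_{s,t}^2\le K/\lambda$. By (G3) and two applications of Markov's inequality, we can fix a selective skeleton with at most $10N/\lambda$ full rows and
\begin{equation}\label{eq:eta}
\mathrm{avg}\,\mE\eta_{s,t}^2\le K/\lambda .
\end{equation}

{\em Step 2: arcs of $B$ are often exposed.} Let $c(B)\ge1/\lambda$ and $B_t=\one\{(X_t,X_{t+1})\in B\}$. By Lemma \ref{le:moment}, for $s\in\cT$,
\[
\frac1k\sum_{t\in I_s}\mE[a_{s,t+1}B_t]=\mE\Big[g_s\,\frac1k\sum_{t\in I_s}B_t\Big]\ge4a\,c(B)-K\sqrt{c(B)/k}\ge3a\,c(B).
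\]
Let $O_t$ indicate exposure at time $t$. If $a_{s,t+1}>2a$ and $\eta_{s,t}\le a$, then both $\hat a_{s,t}$ and $\hat a_{s,t+1}$ exceed $a$, so $O_t=1$. Hence
\[
a_{s,t+1}B_t\le2aB_t+O_tB_t+\one\{\eta_{s,t}>a\}.
\]
With (\ref{eq:eta}) this gives $\mathrm{avg}\,\mE[O_tB_t]\ge a\,c(B)-K/\lambda\ge a\,c(B)/2$, provided $c(B)\ge K_1/\lambda$ with $K_1$ large. Each $t$ lies in at most $k$ of the sets $I_s$. Therefore $\sum_t\mE[O_tB_t]\ge Jc(B)/K$.

{\em Step 3: many exposed arcs are distinct.} Let $\nu_e$ count the traversals of $e$ in the message. Lemma \ref{le:moment} and $Jc(e)\le1$ give $\mE\nu_e^2\le KJc(e)$. Let $Q$ be the number of distinct exposed arcs of $B$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac{Jc(B)}K\Big)^2\le\Big(\mE\sum_{e\in B}\nu_e\one\{e\text{ exposed}\}\Big)^2\le\mE Q\cdot KJc(B).
\]
So $\mE Q\ge J/(K\lambda)$. Since $Q\le J$, the lemma follows. \hfill$\blacksquare$

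\subsection{Proof of Theorem \ref{th:list}}
We describe a randomized procedure that depends on $f$ but not on the graph.
\begin{itemize}
\item[(1)] Choose uniformly an isomorphism class of the following object: a rounded skeleton with at most $10N/\lambda$ full rows, a rounded constellation, and a subset of entities marked as spread. Fix a representative. It determines the lists $\cL_t(\cdot)$.
\item[(2)] Run a sequence of rounds, tossing a fair coin before each one to decide whether to stop. In a round, draw $y\sim q^J$. For each $t<J$, choose uniformly either nothing or one pair in $\cL_t(y)\times\cL_{t+1}(y)$.
\item[(3)] Choose uniformly a set of at most $K_1N/(\kappa\lambda)$ further pairs. Output the graph formed by all pairs chosen in (2) and (3).
\end{itemize}

Fix $[G]\in\cG_\delta(f)$, a witness $(\pi,\theta)$, and the skeleton of Lemma \ref{le:expose}. The skeleton has at most $N+KN/\lambda$ arcs. By (\ref{eq:count}), step (1) picks the right class with probability at least $e^{-KN\log N/\lambda}$. In that case, rename the entities of $G$ to match the representative.

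Suppose that all pairs chosen so far are arcs of $G$, and that the set $B$ of remaining arcs has $c(B)\ge K_1/\lambda$. Let $A$ be the set of $y$ for which some outcome of the choices in a round adds at least $J/(K_2\lambda)$ arcs of $B$ and nothing else. Lemma \ref{le:expose} gives $p(A)\ge1/(K_2\lambda)$. By data processing and (\ref{eq:gainp}),
\[
p(A)\log\frac1{q^J(A)}\le\KL(p\|q^J)+\log2\le KJ .
\]
So $q^J(A)\ge e^{-K\lambda J}$. By (\ref{eq:listsize}), the next round takes place and has such an outcome with probability at least $e^{-K\lambda^4J}$.

After at most $K\lambda N/J$ such rounds, $c(B)<K_1/\lambda$, and so $|B|\le K_1N/(\kappa\lambda)$. The procedure reaches this state and stops with probability at least $e^{-K\lambda^5N}$. Step (3) then picks $B$ with probability at least $e^{-KN\log N/\lambda}$.

Since $\lambda^6\le\log N$, every class in $\cG_\delta(f)$ is output with probability at least $e^{-KN\log N/\lambda}$. These probabilities sum to at most one. \hfill$\blacksquare$

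\section{Proof of Theorem \ref{th:all}}\label{app:two}

\subsection{Key Lemmas}
Let $\ell=\lceil\lambda^{3/4}\rceil$. The {\em signature} $p_v$ of an entity $v$ is the density of $Y_1^\ell$ given $X_0=v$.

\begin{lemma}\label{le:learn}
Under the hypotheses of Theorem \ref{th:all}, any $T-1$ of the messages yield a predictor $f$ such that w.h.p. $\theta$ is good and $\KL(p\|f)\le J\lambda^{-7/8}$.
\end{lemma}

\begin{lemma}\label{le:signature}
From this $f$ and the remaining message, the receiver can construct densities $\hat p_1,\dots,\hat p_J$ such that $\|\hat p_t-p_{X_t}\|_1\to0$ in probability, for $t$ uniform on $\{1,\dots,J\}$.
\end{lemma}

\begin{lemma}\label{le:separate}
There are a constant $\gamma>0$ and a set $V_0$ with $\mu(V_0)\to1$ such that w.h.p. $\|p_v-p_{v'}\|_1>6\gamma$ for all distinct $v,v'\in V_0$.
\end{lemma}

\subsection{Proof of Lemma \ref{le:learn}}
Take one representative of each class in $\cF$ whose degrees are at most $1/\kappa$. Let $\cQ$ consist of all rounded models on these graphs with uniform initial law and points of norm at most $2\log N$. Then $\log|\cQ|\le L+KN\log\log N$.

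Fix a good $\theta$, and let $\tilde p\in\cQ$ be the rounded true model. Comparing the joint laws of the path and the outputs gives $\KL(p\|\tilde p)\le K+KJ/\log N$. Hence $\Gamma(\tilde p)=R+o(1)$. If $f$ is $p$ or any mixture over $\cQ$, then $|\log(f/q^J)(y)|\le K\sum_t(|y_t|^2+\log^2N)$. Consequently
\begin{equation}\label{eq:ltwo}
\|\log(f/q^J)\|_{L^2(p)}\le KJ\log^2N .
\end{equation}

{\em Screening.} Use $T_1=\lceil(1-\epsilon/4)T\rceil$ messages. Let $f_i$ be the Bayes predictor of the $i$th message $Y^{(i)}$ from the earlier ones, under the uniform prior on $\cQ$. Then
\begin{equation}\label{eq:bayes}
\prod_if_i(Y^{(i)})\ge|\cQ|^{-1}\prod_i\tilde p(Y^{(i)}).
\end{equation}
Divide by $\prod_iq^J(Y^{(i)})$ and take logarithms. We have $T_1\ge\sqrt N$ and $T_1J\ge(1+\epsilon/2)L/R$. By (\ref{eq:ltwo}) and Chebyshev's inequality for martingales, w.h.p.
\[
\frac1{T_1}\sum_i\Gamma(f_i)\ge\Gamma(\tilde p)-\frac{\log|\cQ|}{T_1J}-o(1)\ge R-\frac R{1+\epsilon/2}-o(1)>\frac{\epsilon\kappa}4 .
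\]
Let $\cQ'$ be the set of models in $\cQ$ whose graph lies in $\bigcup_i\cG_{\epsilon\kappa/4}(f_i)$. If it is empty, output $q^J$. We have shown that $\tilde p\in\cQ'$ w.h.p. By Theorem \ref{th:list}, $\log|\cQ'|\le\log T+KN\log N/\lambda$.

{\em Refinement.} Condition on the screening messages, and suppose $\tilde p\in\cQ'$. Use the other $T_2=T-1-T_1\ge\epsilon T/5$ messages with the uniform prior on $\cQ'$. Let $f$ be the average of the $T_2$ Bayes predictors. Convexity and (\ref{eq:bayes}) for $\cQ'$ give
\[
\mE\,\KL(p\|f)\le\KL(p\|\tilde p)+\frac{\log|\cQ'|}{T_2}\le\frac{KJ}\lambda,
\]
because $TJ\ge N\log N/K$. Markov's inequality completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{le:signature}}
We may take $t$ uniform on $k<t\le J-\ell$, since the other slots form a vanishing fraction. Write $F=Y_{t+1}^{t+\ell}$ and
\[
\alpha(v)=\Pr(X_t=v\mid\theta,X_{t-k},Y_1^{t-1}).
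\]
Under this conditioning, $(Y_t,F)$ has density $p^*(y,z)=\sum_v\alpha(v)\varphi(y-\theta(v))p_v(z)$. Let $f^*(y,z)$ be the density that $f$ assigns to $(Y_t,F)$ given $Y_1^{t-1}$. The receiver knows $f^*$ but not $p^*$.

{\em Step 1: $f^*$ is close to $p^*$.} Fix $(\theta,f)$ as in Lemma \ref{le:learn}, and put $\tau_s=\mE[-\log f(Y_s\mid Y_1^{s-1})]-\beta_k$. By Lemma \ref{le:local} and (G2), $\tau_s\ge0$ and
\[
\sum_s\tau_s=\KL(p\|f)+\hh(Y_1^J)-J\beta_k\le KJ\lambda^{-7/8}.
\]
The chain rule and $\beta_{k+i}\ge\beta_k$ give $\mE\,\KL(p^*\|f^*)\le\sum_{i=0}^\ell\tau_{t+i}$ for each $t$. Averaging over $t$ and applying Pinsker's inequality yields $\mE\|p^*-f^*\|_1\le K\lambda^{-1/16}$.

{\em Step 2: construction.} Let $\chi_r$ be the uniform density on the ball of radius $r$. The Fourier transform of $\varphi$ has no zeros. By Wiener's Tauberian theorem, there is therefore $\xi_r\in L^1(\mR^d)$ with $\|\xi_r*\varphi-\chi_r\|_1\le r$. Let $r\to0$ so slowly that $\|\xi_r\|_1\lambda^{-1/16}\to0$.

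Convolve $f^*$ with $\xi_r$ in its first argument, and let $\hat\Phi(\vartheta,z)$ be the normalized positive part of the result (any density if that part vanishes). By Step 1, $\|\hat\Phi-\Phi\|_1\to0$ in probability, where
\[
\Phi(\vartheta,z)=\sum_v\alpha(v)\chi_r(\vartheta-\theta(v))p_v(z).
\]
This is the conditional density of $(\vartheta^*,F)$, where $\vartheta^*$ is $\theta(X_t)$ plus independent noise with density $\chi_r$. The receiver draws $\hat\vartheta$ from $\hat\Phi(\cdot\mid z=F)$ and sets
\[
\hat p_t=\hat\Phi(\cdot\mid\vartheta=\hat\vartheta).
\]

{\em Step 3: given $(\theta,\alpha)$, each of $\vartheta^*$ and $F$ determines $X_t$ w.h.p.} In this step $\theta$ is random. We have $\mE[-\log\alpha(X_t)]\le\mE_\theta\cE_{k-1}+\log(1/\kappa)\le K$. Fix $M>1$ and let $A=\{v:\alpha(v)\ge1/M\}$. Then $|A|\le M$, and $X_t\in A$ with probability at least $1-K/\log M$.

Suppose $X_{t-k}$ is tree-like, which holds w.h.p. Then $A$ lies at depth $k$ in its forward tree. It is determined by the path and the noise between times $t-k$ and $t-1$, together with the points at depths less than $k$. The points of the members of $A$ are independent of these data. So, except with probability $KMr^d$, no other member has its point within $2r$ of $\theta(X_t)$. In that case $\vartheta^*$ identifies $X_t$ within $A$.

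For $v\in A\setminus\{X_t\}$, the points strictly below $v$ are independent of $A$ and $F$. Averaging over them gives $\mE[p_v(F)/q^\ell(F)]=1$. Hence, except with probability $Me^{-\ell R/2}$, all these ratios are less than $e^{\ell R/2}$. On the other hand, by (\ref{eq:sixth}), w.h.p.
\[
p_{X_t}(F)/q^\ell(F)\ge\exp(\zeta_{t+1:t+\ell})\ge e^{\ell R/2}.
\]
So $F$ also identifies $X_t$ within $A$. Letting $M\to\infty$ slowly proves the claim.

{\em Step 4: conclusion.} Let $v(F)$ be the guess of $X_t$ from $(\theta,\alpha,F)$. By Step 3, the posterior law of $X_t$ given $(\theta,\alpha,\vartheta^*)$ concentrates on the true value. Since $\Phi(\cdot\mid\vartheta^*)$ is the posterior mixture of the signatures,
\[
\|\Phi(\cdot\mid\vartheta^*)-p_{v(F)}\|_1\to0\quad\text{in probability}.
\]
For either coordinate, the $L^1$ distance between the conditional densities of $\Phi$ and $\hat\Phi$, averaged under $\Phi$, is at most $2\|\Phi-\hat\Phi\|_1$. Conditioning on $\vartheta$, this lets us replace $\Phi(\cdot\mid\vartheta^*)$ by $\hat\Phi(\cdot\mid\vartheta^*)$ in the last display. Conditioning on $z$, it shows that the conditional laws of $(\vartheta^*,F)$ and $(\hat\vartheta,F)$ are $o(1)$ apart. So we may also replace $\vartheta^*$ by $\hat\vartheta$. Finally, $v(F)=X_t$ w.h.p. \hfill$\blacksquare$

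\subsection{Proof of Lemma \ref{le:separate}}
Put $j=\ell-1$, $j_0=\lfloor\kappa j/(4C)\rfloor$ and $l=j-j_0$. Call a path of length $j$ {\em likely} if $\pi(x)\ge e^{-j(h+\kappa/4)}$. Call $w$ {\em typical} if the path from $w$ is likely with probability at least $0.9$. By Lemma \ref{le:moment}, all but $KN/j$ entities are typical. Let $V_0$ be the set of tree-like entities all of whose out-neighbors are typical. Then $\mu(V_0)\to1$.

Take distinct $v,v'\in V_0$. They cannot both reach each other within $\ell$ steps, since this would create a short cycle. So assume that the set $U$ reachable from $v'$ within $\ell$ steps avoids $v$. This set is connected and has diameter at most $2\ell$. Removing $v$ from its tree ball separates the depth-$j$ forward trees of its out-neighbors, so $U$ meets at most one of them. Choose an out-neighbor $w$ whose tree is disjoint from $U$.

Condition on all points except those at depths $j_0+1,\dots,j$ below $w$. Let $\nu$ be the law of the last $l$ outputs under $p_{v'}$; it is now fixed. Let $\nu_w$ be their law under $p_v$ given that the first step goes to $w$. Define
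\[
\Delta=\sup_A\big(\pi(v,w)\nu_w(A)-\nu(A)\big)\le\|p_v-p_{v'}\|_1 .
\]
For a path $x$ from $w$, let $\varphi_x$ be the density of its last $l$ outputs. Let $A$ be the set of $z$ such that $\varphi_x(z)\ge e^{l(C-\kappa/4)}q^l(z)$ for some likely $x$. The law of large numbers gives $\mE\nu_w(A)\ge0.9-o(1)$. For fixed $z$ we have $\mE\varphi_x(z)=q^l(z)$. By Markov's inequality and Assumption \ref{as:rate},
\[
\Pr(z\in A)\le e^{j(h+\kappa/4)-l(C-\kappa/4)}\le e^{-j\kappa/4}.
\]
Hence $\mE\nu(A)\to0$, and $\mE\Delta\ge7\gamma$ for a constant $\gamma>0$.

Changing the point at the end of a path $x$ from $w$ changes $\Delta$ by at most $\pi(x)$. The squares of these bounds sum to at most $\sum_{i>j_0}(1-1/K)^i\le\log^{-2}N$, because $\ell\ge(\log\log N)^{3/2}$. McDiarmid's inequality gives $\Pr(\Delta\le6\gamma)\le e^{-2\gamma^2\log^2N}$. A union bound over pairs completes the proof. \hfill$\blacksquare$

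\subsection{Proof of Theorem \ref{th:all}}
The claim on the gain follows from Lemma \ref{le:learn} and $\Gamma(p)=R+o(1)$.

For each message, learn a predictor from the other messages and apply Lemma \ref{le:signature}. This gives an estimate $\hat p_s$ for each of the $n$ slots. Call slot $s$ {\em accurate} if $X_s\in V_0$ and $\|\hat p_s-p_{X_s}\|_1\le\gamma$. The expected number of inaccurate slots is $o(n)$. Assume the separation event of Lemma \ref{le:separate}.

Order the slots uniformly at random. Let each slot point to the first slot whose estimate is within $2\gamma$ of its own, and group slots by their pointers. For $v\in V_0$, consider the slots whose estimates are within $3\gamma$ of $p_v$. They consist of the $n_v$ accurate slots with entity $v$ and some number $o_v$ of inaccurate slots. These sets are disjoint for different $v$.

If the first slot of this set is accurate, then all $n_v$ accurate slots point to it. Otherwise we count them as lost. The expected loss is $n_vo_v/(n_v+o_v)\le o_v$. So, w.h.p., after discarding $o(n)$ slots, groups correspond one-to-one to entities. In particular, the $N$ largest groups contain $n-o(n)$ slots. Give these groups distinct names in $V$, and name the other slots arbitrarily. Then $\acc=1-o(1)$ w.h.p.

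Let $c_n$ be the empirical arc frequency of the true messages. Lemma \ref{le:moment} and independence of the messages give
\begin{equation}\label{eq:emp}
\mE\|c_n-c\|_1\le K\sum_e\sqrt{c(e)/n}\le K\sqrt{N/n}\to0 .
\end{equation}
Let $\hat c$ be the same frequency for the decoded messages. Each wrong slot affects at most two transitions. Hence the occupancy distance is $o(1)$ w.h.p. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:nothing}}\label{app:three}

Note that $n\le L/\kappa$ and $T\ge\sqrt N$. Let $\mathbf Y$ denote all the outputs.

\subsection{Prediction Gain}
Let $\Pr_0$ be the law under which $\mathbf Y\sim q^n$ independently of $(\pi,\theta)$. The likelihood ratio of the true law to $\Pr_0$ is $\prod_i(p/q^J)(Y^{(i)})$. For good $\theta$, the bound (\ref{eq:ltwo}) and Chebyshev's inequality show that, w.h.p. under the true law, its logarithm is at most $nR+o(n)\le(1-\epsilon/2)L$. Therefore
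\[
\Pr(\Gamma(f)>\delta)\le o(1)+e^{(1-\epsilon/2)L}\,{\Pr}_0(\theta\text{ good},\ \Gamma(f)>\delta).
\]
The last event implies $[G]\in\cG_\delta(f)$. Under $\Pr_0$, the predictor is independent of $\pi$. By Theorem \ref{th:list}, the event has probability at most $e^{o(L)-L}$. This proves (a), uniformly over receivers.

Apply (a) to the Bayes predictors $f_i$ of $Y^{(i)}$ given $\theta$ and the earlier messages. By (\ref{eq:gainp}), $\Gamma(f_i)\le C_\theta$, and $\mE C_\theta^2\le K$. So $\mE\Gamma(f_i)\le\delta+o(1)$ for every $\delta>0$, uniformly in $i$. The chain rule gives
\begin{equation}\label{eq:white}
\KL\big(P_{\theta,\mathbf Y}\,\|\,P_\theta\times q^n\big)=J\sum_i\mE\Gamma(f_i)=o(n).
\end{equation}

\subsection{Accuracy}
Add one coordinate to the constellation and the channel, hidden from the receiver. Its points $\theta'(v)$ are independent $\mathcal N(0,\tau)$ with $\tau=\epsilon\kappa$, and its outputs are $Y_s'=\theta'(X_s)+Z_s'$. This raises $C$ by at most $\tau/2$. The enlarged system thus satisfies the hypotheses with $\epsilon/2$ in place of $\epsilon$, and (\ref{eq:white}) applies to it.

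By data processing, the law of $(\hat{\mathbf X},\mathbf Y')$ is within divergence $o(n)$ of a reference law under which the $Y'_s$ are i.i.d. $\mathcal N(0,1+\tau)$ and independent of $\hat{\mathbf X}$. Define
\[
\Psi=\sum_{u\in V}\Big|\sum_{s:\hat X_s=u}Y'_s\Big| .
\]
Under the reference law, $\mE e^{z\Psi}\le2^Ne^{z^2(1+\tau)n/2}$ for $z>0$. The variational formula for divergence then gives, under the true law,
\[
z\,\mE\Psi\le o(n)+N\log2+z^2(1+\tau)n/2 .
\]
Since $N=o(n)$ and $z$ is arbitrary, $\mE\Psi=o(n)$.

Let $n_{uv}$ count the slots with $\hat X_s=u$ and $X_s=v$. Under the true law, $(\theta',Z')$ is independent of $(\mathbf X,\hat{\mathbf X})$. Given the latter, the $u$th inner sum is a centered Gaussian with variance at least $\tau\max_vn_{uv}^2$. Hence
\[
\mE\Psi\ge\frac{\sqrt\tau}2\,\mE\sum_u\max_vn_{uv}\ge\frac{\sqrt\tau}2\,n\,\mE\,\acc,
\]
which proves (b). \hfill$\blacksquare$

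\section{Proof of Theorem \ref{th:code}}\label{app:four}

Let $\Omega$ be the pair $(G,\mathbf X)$ up to renaming of the entities. The graph is connected by Assumption \ref{as:expand}, so it has at most $N\kappa^{-N}$ automorphisms. Hence
\[
H(\Omega)\ge H([G])+H(\mathbf X\mid\pi)-KN\ge L+nh-o(L).
\]
Since $n\le L/\kappa$, the variable $\Omega$ takes at most $e^{KL}$ values.

Suppose $\mE\,\acc\to1$ along a subsequence. By (\ref{eq:emp}), there is $\eta\to0$ such that w.h.p. $\acc\ge1-\eta$ and $\|c_n-c\|_1\le\eta$. On this event, rename the entities so that the best permutation is the identity. Given $\hat{\mathbf X}$, we can then specify $\Omega$ in three steps.
\begin{itemize}
\item[(1)] Specify the set of wrong slots. There are $e^{o(n)}$ choices.
\item[(2)] Specify the arcs that are never traversed between two correct slots. Their occupancy is at most $4\eta$, so there are at most $K\eta N$ of them. There are $e^{o(N\log N)}$ choices.
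\item[(3)] Specify the entities in the wrong slots from left to right, using the graph. There are at most $\kappa^{-\eta n}N^T=e^{o(n)}$ choices.
\end{itemize}
Fano's inequality for lists gives $H(\Omega\mid\hat{\mathbf X})=o(L)$. Over a memoryless Gaussian channel, $I(\Omega;\hat{\mathbf X})\le nC$, with or without feedback. Therefore $L+nh\le nC+o(L)$. This contradicts $n(C-h)\le(1-\epsilon)L$. \hfill$\blacksquare$

\end{document}
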